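# The Minimax Regret of Fair Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Kearns, Morgenstern and Roth call a bandit algorithm $\delta$-fair if, with probability $1-\delta$, it favors one arm over another only when that arm is strictly better. We sharpen both halves of their theory.

For classic stochastic bandits, we determine the minimax regret of $\delta$-fair algorithms up to absolute constants. For all $k\ge2$ arms, all horizons $T$ and all $\delta\le1/4$, it is
$$\Theta\left(\min\left\{T,\ \sqrt{k^3T}\ \frac{\ln^{3/4}(1/\delta)}{\ln^{1/4}(k/\delta)}\right\}\right).$$
For fixed $\delta$, fair learning therefore takes $\Theta(k^3/\sqrt{\ln k})$ rounds. The published lower bound of $\Omega(k^3\ln(1/\delta))$ rounds fails in this regime.

For contextual bandits, we give a reduction that turns a KWIK bound of order $\epsilon^{-p}$ into fair regret of order $T^{1-1/p}$, improving on $T^{1-1/(p+1)}$. For $p\ge2$, no reduction does better by more than logarithmic factors.

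## 1 Introduction

A lender or employer who learns from past decisions is experimenting on applicants. Standard learning algorithms will pass over a strong applicant to gather information about a weak one. Joseph, Kearns, Morgenstern and Roth [JKMR16] proposed to forbid this. In their model each applicant is an arm of a bandit problem, and an algorithm may give one arm a higher probability than another only if its expected reward is higher. The requirement must hold in every round, except on an event of probability $\delta$.

They showed that this requirement slows learning. With $k$ arms, their algorithm FairBandits has regret $O(\sqrt{k^3T\ln(Tk/\delta)})$ when $\delta<1/\sqrt T$ [JKMR16, Theorem 2]. They also state that every fair algorithm can be forced to suffer constant per-round regret for $\Omega(k^3\ln(1/\delta))$ rounds [JKMR16, Theorem 3]. To our knowledge these have remained the best bounds for the classic problem. In this paper we find the optimal rate in all three parameters.

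### 1.1 Fairness and Luck

Before a fair algorithm can stop playing uniformly, it must split the arms into a better set and a worse set without misplacing any arm. FairBandits waits for a break in a chain of confidence intervals. For evenly spaced means, this happens only once the noise is smaller than the spacing.

One can act sooner. The algorithm needs only one split and has $k-1$ places to look. At some of them the noise will by chance push the better arms up and the worse arms down.

A rough calculation suggests the answer. Suppose there are $\rho$ means per standard deviation. Opening a gap of $w$ standard deviations requires moving about $\rho w$ estimates by about $w$ each, which has probability $e^{-\Theta(\rho w^3)}$. Such a gap appears somewhere if $\rho w^3\lesssim\ln k$. Exchanging two adjacent means across the gap changes the likelihood by a factor $e^{-\Theta(w/\rho)}$, so the gap can be trusted if $w\gtrsim\rho\ln(1/\delta)$. Both conditions can be met until $\rho^4\approx\ln k/\ln^3(1/\delta)$. The work lies in exploiting such gaps on every instance, including those with ties, and in showing that nothing better is possible.

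### 1.2 Our Results

Our main result concerns the classic problem. Let
$$D(k,\delta)=\frac{\ln^{3/4}(1/\delta)}{\ln^{1/4}(k/\delta)}.$$
Section 3 gives a $\delta$-fair algorithm with regret $O(D(k,\delta)\sqrt{k^3T})$, with no condition relating $\delta$ to $T$. Section 4 proves a matching lower bound for every horizon.

The number of rounds needed for nontrivial regret is thus of order $k^3\ln^{3/2}(1/\delta)/\sqrt{\ln(k/\delta)}$. This agrees with the lower bound of [JKMR16] when $\delta\le k^{-\Omega(1)}$, and contradicts it when $\ln(1/\delta)=o(\ln k)$. For $\delta<1/\sqrt T$, our lower bound shows that their upper bound is optimal whenever it is nontrivial. For fixed $\delta$, we improve what their theorem provides by a factor of order $\sqrt{\ln T}\,\ln^{1/4}k$. Our absolute constants are large, and we have not optimized them.

We then turn to contexts. Suppose the reward functions come from a class with KWIK bound $\tilde O(M\epsilon^{-p})$, where $p>1$. The reduction of [JKMR16, Theorem 4] gives fair regret $\tilde O(kT(kM/T)^{1/(p+1)}+k^3)$. Section 5 improves this to
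$$\tilde O\big(kT(kM/T)^{1/p}\big),$$
for deterministic KWIK learners that tolerate adaptively chosen examples. It also shows that this dependence on $k$, $M$ and $T$ is optimal for every $p\ge2$.

### 1.3 Other Related Work

The fairness notion descends from the individual fairness of Dwork et al. [DHPRZ12]. Joseph et al. [JKMNR16] obtain fair regret $\tilde O(dk\sqrt T)$ for $d$-dimensional linear bandits. Zhang and Wang [ZW26] obtain optimal or nearly optimal rates in $T$ for linear and smooth rewards, with stochastic contexts and a fixed number of arms. Other work uses different notions of fairness, such as quotas [PGNN21] or welfare across rounds [SDR26]. Katariya et al. [KTN19] study how to find the largest gap between true means, whereas our algorithm uses gaps created by noise.

Several of our tools have precedents. Phased elimination with horizon-dependent confidence levels follows [AO10]; see also [AB09]. Rounding estimates to a randomly shifted grid is standard in replicable learning [ILPS22]. We let the shift depend on the data, through weights in the style of the exponential mechanism [MT07]. The ladder of means and the Bayesian approach in our lower bounds come from [JKMR16], and exchanges of arms under a random permutation appear in [SJR17]. Section 5 combines the chaining of [JKMR16], the charging argument of [JKMNR16], and dyadic accuracy levels as in [A02].

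## 2 Preliminaries

There are $k\ge2$ arms and a known class $C$ of functions from $\mathcal X$ to $[0,1]$. Arm $i$ has an unknown function $f_i\in C$. In round $t$ the algorithm sees contexts $x_1^t,\dots,x_k^t$ and draws an arm $i_t$. It then receives a reward in $[0,1]$ with conditional mean $f_{i_t}(x_{i_t}^t)$.

The *history* records past contexts, arms and rewards. We write $\pi^t$ for the distribution of $i_t$ given the history and the current contexts. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_i f_i(x_i^t)-f_{i_t}(x_{i_t}^t)\Big).$$

**Definition 1** ($\delta$-fairness [JKMR16]). An algorithm is $\delta$-fair if on every instance, with probability at least $1-\delta$, the following holds for all $t\le T$ and all arms $i,j$: if $\pi_i^t>\pi_j^t$, then $f_i(x_i^t)>f_j(x_j^t)$.

**Remark 1.** Since $\pi^t$ conditions only on what has been observed, averaging over hidden coins could break the equalities that fairness demands. Our algorithms therefore use no randomness other than the draws of the arms.

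**KWIK learning** [LLWS11]. Given an example $x$, a KWIK learner either predicts $f(x)$, or outputs $\bot$ and receives a label in $[0,1]$ with conditional mean $f(x)$. It has bound $m(\epsilon,\delta)$ if for every $f\in C$, with probability at least $1-\delta$, all its predictions are $\epsilon$-accurate and it outputs $\bot$ at most $m(\epsilon,\delta)$ times. Our learners are deterministic, and the examples are chosen by an adversary who knows $f$ and the past.

### 2.1 The Classic Stochastic Setting

In the classic setting there are no contexts, and arm $i$ has i.i.d. rewards with mean $\mu_i$. We assume $0<\delta\le1/4$ throughout and write
$$L=\ln(1/\delta),\qquad K=\ln(k/\delta),\qquad D=D(k,\delta)=(L^3/K)^{1/4}.$$
Then $L>1$ and $1\le K/L\le1+\ln k\le k$. In particular, $D\ge k^{-1/4}$.

We use two standard facts (see [BLM13]).

- *Hoeffding's bounds.* Let $Z$ be $n^{-1/2}$ times a centered sum of $n$ independent $[0,1]$ variables. Then $\mathbb Ee^{uZ}\le e^{u^2/8}$ and $\mathbb P[|Z|\ge z]\le2e^{-2z^2}$. By Doob's inequality, the tail bound also holds for the largest absolute partial sum, with the same scaling.
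- *The Efron–Stein inequality.* If changing one of at most $k$ independent inputs changes a function by at most $v$, then its variance is at most $kv^2/4$.

## 3 Fair Classic Stochastic Bandits: An Optimal Algorithm

Our algorithm, FairRounding, works in phases. Each phase estimates the means of the active arms, lays a grid over the estimates, and keeps the arms in the highest occupied cell. This is fair provided every estimate lies in the same cell as its true mean. Everything depends on the choice of the grid's offset.

Let $B=B(k,\delta)=10^5kD$, and let $\|x\|$ be the distance from $x$ to $B\mathbb Z$. Set
$$\lambda=3(LK)^{1/4},\qquad w=12\lambda.$$
Since $\lambda=3D\sqrt{K/L}\le3kD$, we have $B\ge4w$. Define the even, $B$-periodic potential $V$ by
$$V(x)=\begin{cases}\lambda w\,\dfrac{\cosh((B/2-x)/w)}{\sinh((B/2-w)/w)},& w\le x\le B/2,\\[2mm] V(w)+\lambda(w-x),&0\le x\le w.\end{cases}$$
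It penalizes a grid line for passing near an estimate.

> **procedure** Offset$(\delta,(X_i),\xi)$
> 1. If $K<16L$, return the smallest $c\in[0,B)$ that maximizes $\min_i\|X_i-c\|$.
> 2. Otherwise, return the $\xi$-quantile of the distribution on $[0,B)$ with density proportional to $W(c)=\exp\big(-\sum_iV(X_i-c)\big)$.

Inside Offset, all parameters are computed from $k$ and its own argument $\delta$.

> **procedure** FairRounding$(\delta,T)$
> 1. Set $\varepsilon=D(k,\delta)\sqrt{k^3/T}$, $J=\max\{0,\lceil\log_2(1/\varepsilon)\rceil\}$ and $S^0=[k]$.
> 2. For $j=1,\dots,J$:
>    - Set $\delta_j=\delta\cdot16^{-(J-j+1)}$, $B_j=B(k,\delta_j)$ and $n_j=\lceil4^jB_j^2\rceil$.
>    - Play uniformly from $S^{j-1}$ until each of its arms has been pulled $n_j$ times in this phase.
>    - Let $\hat\mu_i$ be the average of the first $n_j$ rewards of arm $i$ in this phase, and let $X_i=\sqrt{n_j}\,\hat\mu_i$.
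>    - Read the first $n_j$ arms drawn in this phase as the digits of a number $\xi\in[0,1)$ in base $|S^{j-1}|$. If only one arm is active, take $\xi=0$.
>    - Set $c=\text{Offset}(\delta_j,(X_i),\xi)$. Let $S^j$ consist of the arms of $S^{j-1}$ that maximize $\lfloor(X_i-c)/B_j\rfloor$.
> 3. Play uniformly from $S^J$ in all remaining rounds.

The following lemma, proved in Section 3.1, is the key to the analysis. For fixed $\delta$, its cells have width $B=o(k)$ in units where the noise has constant size.

**Lemma 1.** Let $n\ge B^2$. For at most $k$ arms, let $\hat\mu_i$ be independent averages of $n$ rewards each. Put $X_i=\sqrt n\,\hat\mu_i$ and $\theta_i=\sqrt n\,\mu_i$. Let $\xi$ be independent of these and uniform on $\{0,1/N,\dots,(N-1)/N\}$, where $N\ge2^n$. Then with probability at least $1-\delta$, the output $c$ of Offset satisfies
$$\lfloor(X_i-c)/B\rfloor=\lfloor(\theta_i-c)/B\rfloor\quad\text{for all }i.\tag{1}$$

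**Theorem 1.** FairRounding$(\delta,T)$ is $\delta$-fair, even if it is continued beyond round $T$.

*Proof.* Condition on the history before phase $j$, and suppose at least two arms are active. Generate each arm's rewards for this phase in advance. The $X_i$ depend only on these lists and $\xi$ depends only on the draws of the arms, so Lemma 1 applies. Say that the phase *fails* if (1) is false. A phase with one active arm never fails.

The probability that some phase fails is at most $\sum_j\delta_j\le\delta$. If none fails, each discarded arm has its mean in a lower cell than the mean of every arm kept in that phase. Hence every active arm is always strictly better than every inactive arm. Active arms receive equal probability and inactive arms receive none, so every round is fair. ∎

**Theorem 2.** For all $k\ge2$, $T\ge1$ and $\delta\le1/4$, FairRounding$(\delta,T)$ has regret
$$R(T)=O\big(\min\{T,\ D(k,\delta)\sqrt{k^3T}\}\big).$$

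**Remark 2.** If $T$ is unknown, restart with horizons $2^a$ and parameters $\delta/(2a^2)$ for $a=1,2,\dots$. The resulting algorithm is $\delta$-fair for all time. It obeys Theorem 2 at every $T$, with $\delta$ replaced by $\delta/(2\log_2^2(2T))$. Since $D\le\sqrt L$, its regret is $O\big(\sqrt{k^3T(\ln(1/\delta)+\ln\ln(3T))}\big)$.

*Proof of Theorem 2.* The bound $T$ is trivial, so assume $\varepsilon<1$. For the analysis, let all phases run to completion, even past round $T$.

Let $\zeta_j=\max_{i\in S^{j-1}}|\hat\mu_i-\mu_i|$ in phase $j$. Since $B_j^2\ge k$,
$$\mathbb E(2\zeta_j)^2\le k/n_j\le4^{-j}.$$
The best active mean can drop only in a phase that fails. It then drops by at most $2\zeta_j$, because the empirically best arm survives. By Cauchy–Schwarz, the expected total drop is at most
$$\sum_{j\le J}2^{-j}\sqrt{\delta_j}\le\sum_{j\le J}2^{-j}4^{-(J-j+1)}\le2^{-J}.$$
The means in $S^j$ differ by at most $B_j/\sqrt{n_j}+2\zeta_j\le2^{-j}+2\zeta_j$. Thus $g_j=\max_i\mu_i-\min_{i\in S^j}\mu_i$ satisfies $\mathbb Eg_j\le3\cdot2^{-j}$ for $0\le j\le J$.

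Given the history before phase $j$, the time at which an active arm reaches $n_j$ pulls has mean at most $kn_j$ and variance at most $k^2n_j$. The expected length of the phase is therefore at most $kn_j+\sqrt{k\cdot k^2n_j}\le2kn_j$. Each of its rounds costs at most $g_{j-1}$.

Finally, $\ln(1/\delta_j)\le3(J-j+1)L$, so $B_j\le3(J-j+1)B$. Altogether,
$$R(T)\le\sum_{j=1}^J2kn_j\,\mathbb Eg_{j-1}+T\,\mathbb Eg_J=O\Big(kB^2\sum_{j=1}^J2^j(J-j+1)^2+2^{-J}T\Big)=O\Big(\frac{kB^2}{\varepsilon}+\varepsilon T\Big).$$
Since $kB^2=10^{10}\varepsilon^2T$, this is $O(\varepsilon T)$. ∎

### 3.1 Choosing the Offset

Write $Z_i=X_i-\theta_i$, and define
$$U_i(x)=-\ln\mathbb E\,e^{-V(x+Z_i)},\qquad \beta_i(x)=e^{U_i(x)}\,\mathbb E\Big[e^{-V(x+Z_i)}\,\mathbb I\big\{\lfloor(x+Z_i)/B\rfloor\ne\lfloor x/B\rfloor\big\}\Big].$$
Thus $\beta_i$ is the probability, after reweighting, that arm $i$ is rounded incorrectly. For a function $g$, let $\Delta_sg(x)=g(x+s)+g(x-s)-2g(x)$. The next lemma is proved in Appendix A.

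**Lemma 2.** Suppose $K\ge16L$ and $n\ge B^2$. Then $v:=\int_0^BV\le BK/(4k)$, and for every $i$ and $x$:

- (a) $\Delta_sU_i(x)\le3(s/w)^2U_i(x)$ if $0\le s\le w$;
- (b) $\Delta_sU_i(x)\le5-\lambda s$ if $2\|x\|\le s\le4\lambda$;
- (c) $\beta_i(x)\le10e^{-2\lambda\|x\|}$;
- (d) $U_i(x)\ge\frac14e^{-\lambda\|x\|}$.

By (c), an offset is risky only if a grid line passes very close to a true mean. By (a) and (b), such an offset has much smaller expected weight than a nearby one.

*Proof of Lemma 1.* First suppose $K<16L$, so that $D>\sqrt K/8$. At most $k$ points on a circle of length $B$ leave a gap of length at least $B/k$. Hence $\min_i\|X_i-c\|\ge B/(2k)\ge\sqrt K$. If (1) fails, then some $|Z_i|\ge\sqrt K$, which has probability at most $2ke^{-2K}\le\delta$.

Now suppose $K\ge16L$. Call $c$ *bad* if (1) fails. Let $G=\int_0^BW(c)\,dc$, and let $G_{\rm bad}$ be the same integral over bad offsets. By Jensen's inequality, for every value of the data,
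$$G\ge Be^{-kv/B}\ge Be^{-K/4}.\tag{2}$$
Put $F(c)=\sum_iU_i(\theta_i-c)$ and $d_i(c)=\|\theta_i-c\|$. Independence and Lemma 2(c) give
$$\mathbb EG=\int_0^Be^{-F(c)}dc,\qquad \mathbb EG_{\rm bad}\le\int_0^Be^{-F(c)}\min\Big\{1,\ 10\sum_ie^{-2\lambda d_i(c)}\Big\}dc.\tag{3}$$

Let $r=9L/\lambda\le\lambda$ and $\ell_0=\lceil\lambda/r\rceil$, so that $\lambda\le\ell_0r\le2\lambda$. For $1\le\ell\le\ell_0$, call $c$ *$\ell$-crowded* if at least $\ell$ arms have $d_i(c)\le\ell r$. We split the second integral in (3) into three parts.

*Offsets with $F(c)>K$.* By (2), these contribute at most $Be^{-K}\le e^{-3K/4}\,\mathbb EG\le\delta^{12}\,\mathbb EG$.

*Crowded offsets with $F(c)\le K$.* Let $c$ be $\ell$-crowded, and take $s=2\ell r\le4\lambda$. Apply Lemma 2(b) to $\ell$ of the nearby arms and Lemma 2(a) to the others. Since $\lambda r=9L$ and $r^2K/\lambda^2=L$,
$$\Delta_sF(c)\le\ell(5-\lambda s)+3(s/w)^2K=5\ell-18\ell^2L+\tfrac1{12}\ell^2L\le-12\ell^2L.$$
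The AM–GM inequality now yields
$$e^{-F(c)}\le\delta^{6\ell^2}\cdot\tfrac12\big(e^{-F(c+s)}+e^{-F(c-s)}\big).$$
We integrate, use the periodicity of $F$, and sum over $\ell$. These offsets contribute at most $\sum_{\ell\ge1}\delta^{6\ell^2}\,\mathbb EG\le2\delta^6\,\mathbb EG$.

*The remaining offsets.* Here fewer than $\ell_0$ arms have $d_i\le\lambda$, and the $\ell$-th closest of them has $d_i>\ell r$. For the other arms, Lemma 2(d) gives $e^{-2\lambda d_i}\le4e^{-\lambda^2}U_i(\theta_i-c)$. Using $K\le e^{\sqrt{LK}}$,
$$10\sum_ie^{-2\lambda d_i}\le10\sum_{\ell\ge1}\delta^{18\ell}+40Ke^{-9\sqrt{LK}}\le20\delta^{18}+40\delta^8\le3\delta^6.$$

Together, the three parts give $\mathbb EG_{\rm bad}\le6\delta^6\,\mathbb EG$.

Next we show that $G$ is rarely small. All factors of $W$ lie in $[0,1]$ and $1-e^{-V}\le V$. Deleting one factor therefore increases $G$ by an amount in $[0,v]$, so changing one $X_i$ changes $G$ by at most $v$. By Efron–Stein, Chebyshev and (2),
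$$\mathbb P\big[G<\tfrac12\mathbb EG\big]\le\frac{kv^2e^{K/2}}{B^2}\le\frac{(K/4)^2e^{K/2}}k\le\frac{e^{3K/4}}k=e^{L-K/4}\le\delta^3.$$
An offset drawn exactly from the density $W/G$ is thus bad with probability
$$\mathbb E[G_{\rm bad}/G]\le\delta^3+12\delta^6\le\delta/2.$$

Finally, given the data, the bad offsets form at most $2k$ intervals of $[0,B)$. Using the discrete quantile $\xi$ adds at most $2k/N$ to their probability. This is at most $\delta/2$, because $n\ge10k$ and because $K\ge16L$ implies $\delta\ge1/k$. ∎

## 4 Fair Classic Stochastic Bandits: A Matching Lower Bound

We now show that Theorem 2 cannot be improved for any values of the parameters.

**Theorem 3.** For all $k\ge2$, $T\ge1$ and $\delta\le1/4$, there is a distribution over Bernoulli instances on which every $\delta$-fair algorithm plays uniformly in all $T$ rounds with probability at least $1/5$. Its expected regret is
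$$\Omega\big(\min\{T,\ D(k,\delta)\sqrt{k^3T}\}\big).$$

The proof has three steps.

1. We assign evenly spaced means to the arms in random order. The algorithm's first non-uniform round then asserts that a certain set of arms is the worst.
2. If the two arms adjacent to this split have moderate noise, exchanging them makes the assertion false at little cost in likelihood. Fairness makes this case unlikely.
3. If one of them has large noise, exchanging it with a more distant arm greatly increases the likelihood. This case is therefore unlikely too, wherever the algorithm chooses to split.

Set
$$n=\lceil6T/k+10k^2D^2\rceil,\quad d=\frac D{1000},\quad\gamma=\frac d{\sqrt n},\quad\ell=\big\lceil4000\sqrt{K/L}\big\rceil,\quad z=\ell d.$$
These choices give $n\ge10k$, $k\gamma\le1/2$, and
$$z^2\ge16\sqrt{LK},\qquad\ell\le500z^2,\qquad\ell z^2\ge64000K,\qquad54dz\le L/2.\tag{4}$$

**Definition 2** (Prior). Draw a uniformly random bijection $\sigma$ from ranks to arms. Arm $\sigma(r)$ has Bernoulli rewards with mean $\nu_r=1/4+r\gamma$, for $r\in[k]$.

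Fix a $\delta$-fair algorithm. Let $\mathcal H$ be the set of histories of length less than $T$ after which it plays non-uniformly for the first time. For $h\in\mathcal H$, let the *mass* $P(\sigma,h)$ be the probability that $\sigma$ is drawn and the run begins with $h$. These events are disjoint. Their total mass is the probability that the algorithm ever plays non-uniformly.

If arm $\sigma(r)$ has $n_r$ pulls and total reward $s_r$ in $h$, let
$$Z_r=Z_r(\sigma,h)=(s_r-n_r\nu_r)/\sqrt n.$$

**Definition 3** (Typical pairs). A pair $(\sigma,h)$ is typical if:

- (i) every arm is pulled at most $n$ times in $h$;
- (ii) among any $\ell$ consecutive ranks, some rank $r$ has $|Z_r|\le z$;
- (iii) $|Z_r|\le z$ whenever $r\le2\ell$ or $r>k-2\ell$.

The next two lemmas are proved in Appendix B.

**Lemma 3.** The pairs that are not typical have total mass at most $1/100$.

**Lemma 4.** Let $(\sigma,h)$ be typical, and let $\sigma'$ be obtained by exchanging the arms of ranks $r<r'$. Put $y=(r'-r)d$. Then for some $\kappa\in[4,6]$,
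$$\ln\frac{P(\sigma',h)}{P(\sigma,h)}\ge\kappa y\,\big(Z_r(\sigma,h)-Z_{r'}(\sigma,h)-y\big).$$

*Proof of Theorem 3.* For $h\in\mathcal H$, let $A(h)$ be the set of arms that receive the least probability after $h$. Let $j=|A(h)|$, so $1\le j\le k-1$. Call $(\sigma,h)$ *correct* if $A(h)=\sigma(\{1,\dots,j\})$. Incorrect pairs violate fairness, so they have mass at most $\delta$. We divide the typical correct pairs into three cases.

*Case 1: $Z_j\ge-4z$ and $Z_{j+1}\le4z$.* Exchange ranks $j$ and $j+1$. This produces an incorrect pair, and the map is injective because $h$ determines $j$. Since $d\le z$, Lemma 4 and (4) show that it multiplies the mass by at least $e^{-54dz}\ge\sqrt\delta$. Hence this case has mass at most $\delta/\sqrt\delta=\sqrt\delta$.

*Case 2: $Z_{j+1}>4z$.* Put $r=j+1$. By (iii), $r\le k-2\ell$. By (ii), some $r'\in\{r+\ell+1,\dots,r+2\ell\}$ has $|Z_{r'}|\le z$. Exchange $r$ with the first such rank. Here $z\le y\le2z$, so Lemma 4 shows that the mass is multiplied by at least $e^{4z^2}$. The map is at most $\ell$-to-one, because $h$ determines $r$. Its image has mass at most 1, so this case has mass at most $\ell e^{-4z^2}$.

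*Case 3: $Z_j<-4z$.* Put $r'=j$. By (iii) and (ii), some $r\in\{j-2\ell,\dots,j-\ell-1\}$ has $|Z_r|\le z$. The argument of Case 2 again bounds the mass by $\ell e^{-4z^2}$.

By Lemma 3 and (4), the total mass is at most
$$\delta+\sqrt\delta+\tfrac1{100}+2\ell e^{-4z^2}\le\tfrac45.$$
With probability at least $1/5$, therefore, all $T$ rounds are uniform. A uniform round has expected regret $(k-1)\gamma/2\ge k\gamma/4$. The regret is thus at least $k\gamma T/20$, and $k\gamma=\Omega(\min\{1,D\sqrt{k^3/T}\})$. ∎

**Corollary 1.** For all $k\ge2$, $T\ge1$ and $\delta\le1/4$, the minimax regret of $\delta$-fair algorithms is $\Theta(\min\{T,D(k,\delta)\sqrt{k^3T}\})$, with absolute implied constants.

**Remark 3.** Fix $\delta$ and any $a>0$, and take $T=\lceil ak^3\rceil$. The average regret of FairRounding on every instance is then $O(\ln^{-1/4}k)$, which tends to zero. So [JKMR16, Theorem 3] cannot hold throughout the range $\delta<1/8$ used in its proof. The proof of Lemma 7 of that paper controls the noise of one arm with probability $1-\sqrt{2\delta}$, and the lemma is then applied to all $k$ arms at once. Our algorithm exploits the exceptional arms.

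## 5 From KWIK Learning to Fair Learning at the Optimal Rate

The reduction of [JKMR16] runs one KWIK learner per arm and pays up to 1 whenever a learner abstains. We run learners at many accuracies, so that a coarser prediction is available when a fine one is not.

> **procedure** MultiscaleFair$(\delta,T,q)$
> 1. Set $\delta'=\min\{\delta,1/T\}/(kq)$. For $i\in[k]$ and $s\in[q]$, start a $(2^{-s},\delta')$-KWIK learner $\mathcal L_{i,s}$. Let $\mathcal L_{i,0}$ always predict $1/2$.
> 2. In each round $t$:
>    - Consult every $\mathcal L_{i,s}$ on $x_i^t$ without changing its state. Let $s_i^t$ be the largest $s$ that yields a prediction.
>    - Let $I_i^t$ be the closed interval of radius $\epsilon_i^t=2^{-s_i^t}$ around that prediction.
>    - Let $S^t$ be the set of arms whose intervals lie in the rightmost connected component of $\bigcup_iI_i^t$.
>    - Pull a uniformly random $i\in S^t$. If $s_i^t<q$, give the context and reward to $\mathcal L_{i,s_i^t+1}$.

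**Theorem 4.** If $C$ has KWIK bound $m$, then for every integer $q\ge1$, MultiscaleFair is $\delta$-fair and
$$R(T)\le2k\,2^{-q}T+4k^2\sum_{s=1}^q2^{-s}m(2^{-s},\delta')+2k+1.$$
In particular, suppose $m(\epsilon,\delta')=\tilde O(M\epsilon^{-p})$ for a fixed $p>1$, with $M\ge1$ and $T>kM$. Then $q=\lceil\frac1p\log_2\frac T{kM}\rceil$ gives $R(T)=\tilde O(kT(kM/T)^{1/p})$.

*Proof.* Fix one learner, and consider a KWIK adversary that simulates the entire run. It presents to the learner the examples on which the learner is updated. It also presents the first consulted example, if any, on which the learner would predict inaccurately. It can recognize this example because the learner is deterministic.

By the KWIK guarantee and a union bound, the following holds except with probability $\min\{\delta,1/T\}$: all consulted predictions are accurate, and each $\mathcal L_{i,s}$ is updated at most $m(2^{-s},\delta')$ times.

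On this event, every arm in $S^t$ is strictly better than every arm outside it, which proves fairness. Moreover, the regret of round $t$ is at most the length of the component, hence at most $2\sum_{i\in S^t}\epsilon_i^t$. Since $i_t$ is uniform on $S^t$,
$$R(T)\le1+2\,\mathbb E\sum_t\sum_{i\in S^t}\epsilon_i^t\le1+2k\,\mathbb E\sum_t\epsilon_{i_t}^t.$$
For $s\in[q]$, each pull of an arm with radius $2^{-(s-1)}$ updates a learner at level $s$. All other pulls have radius $2^{-q}$. Therefore
$$\mathbb E\sum_t\epsilon_{i_t}^t\le1+2^{-q}T+2k\sum_{s=1}^q2^{-s}m(2^{-s},\delta').$$
This gives the first bound, and the second follows by summing a geometric series. ∎

No better rate can be deduced from such a KWIK bound. The proof of the following theorem is in Appendix C.

**Theorem 5.** Let $p\ge2$, $M\ge1$ and $\delta\le1/(12k^2)$. Suppose $\eta=(kM/T)^{1/p}\le1/(3k)$. There is a class $C$, depending on these parameters, that has KWIK bound $O(M\epsilon^{-p}\ln(2T/\delta'))$ for all $\epsilon,\delta'\in(0,1)$, and on which every $\delta$-fair algorithm has worst-case regret at least $k\eta T/16$.

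## A Deferred Proof for the Classic Upper Bound

*Proof of Lemma 2.* We first record properties of the potential and of the noise.

*The potential.* Since $B\ge4w$, we have $\lambda w\le V(w)\le\lambda w\coth1\le\frac32\lambda w$. So the maximum $V_0=V(0)$ lies in $[2\lambda w,3\lambda w]$. Direct integration gives
$$v=2\big(\lambda w^2+wV(w)+\tfrac12\lambda w^2\big)\le6\lambda w^2=23328\,DK\le BK/(4k).$$

The function $V$ is continuously differentiable except on $B\mathbb Z$, where its derivative jumps downward. Wherever the derivatives exist, $|V'|\le\min\{\lambda,V/w\}$ and $V''\le V/w^2$. It follows that
$$V(x)\ge V_0-\lambda|x|,\quad\text{with equality for }|x|\le w,\tag{5}$$
$$V(x+y)\le e^{|y|/w}V(x),\tag{6}$$
and, for $0\le s\le w$,
$$\Delta_sV(x)\le w^{-2}\int_{-s}^s(s-|y|)V(x+y)\,dy\le3(s/w)^2V(x).\tag{7}$$

*The noise.* Drop the index $i$, and let $\phi(u)=\mathbb Ee^{uZ}\ge1$. Then $\ln\phi(u)=n\psi(u/\sqrt n)$, where $\psi$ is the cumulant generating function of one centered reward. We have $\psi'(0)=0$. Also $|\psi'''|\le1$, because $\psi'''$ is the third central moment of a tilted distribution on an interval of length 1.

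The assumption $K\ge16L$ implies $K\le2k$. By Taylor's theorem,
$$|\ln\phi(\lambda)-\ln\phi(-\lambda)|\le\frac{\lambda^3}{3\sqrt n}\le\frac{9DK}B\le\ln2.\tag{8}$$
Let $H(x)=e^{-U(x)}$. For fixed $x$, let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the law of $Z$ reweighted by $e^{-V(x+Z)}/H(x)$. By periodicity we may assume $|x|=\|x\|$.

*Part (a).* Jensen's inequality gives
$$U(x\pm s)-U(x)\le\tilde{\mathbb E}\big[V(x\pm s+Z)-V(x+Z)\big],\qquad\tilde{\mathbb E}\,V(x+Z)\le\ln\tilde{\mathbb E}\,e^{V(x+Z)}=U(x).$$
Add the first inequality over both signs, apply (7), and then use the second.

*Part (b).* Put $A=e^{-V_0}\phi(\lambda)$. We claim that
$$\tfrac14Ae^{\lambda|y|}\le H(y)\le3Ae^{\lambda|y|}\qquad\text{for }|y|\le w/2.\tag{9}$$
The upper bound follows from (5), (8) and $e^{\lambda|Z|}\le e^{\lambda Z}+e^{-\lambda Z}$. For the lower bound, Cauchy–Schwarz and Hoeffding's bounds give
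$$\mathbb E\big[e^{\pm\lambda Z}\,\mathbb I\{|Z|>w/2\}\big]\le\sqrt2\,e^{(\lambda^2-w^2)/4}\le\tfrac12\phi(\pm\lambda).$$
When $|Z|\le w/2$, equality holds in (5) at $y+Z$. Taking the sign to be that of $y$, we get $H(y)\ge\frac12e^{-V_0+\lambda|y|}\phi(\pm\lambda)$. With (8), this proves (9).

If $2|x|\le s\le4\lambda$, then $x$ and $x\pm s$ lie in $[-w/2,w/2]$. By (9),
$$\Delta_sU(x)\le\ln144+2\lambda|x|-2\lambda s\le5-\lambda s.$$

*Part (c).* The reweighting factor is at most $e^{V_0}\le e^{w^2/4}$. Hence $\tilde{\mathbb P}[|Z|\ge u]\le2e^{-u^2}$ for $u\ge w/2$. Incorrect rounding requires $|Z|\ge|x|$, so this proves (c) when $|x|\ge w/2$.

If $|x|<w/2$, incorrect rounding requires either $|Z|\ge w$, or that exactly one of $x$ and $x+Z$ is negative. The first event has $\tilde{\mathbb P}$-probability at most $2e^{-w^2}\le2e^{-2\lambda|x|}$. On the second, $|x+Z|=-|x|\pm Z$, with a sign that depends only on $x$. By (5), (8) and (9), its $\tilde{\mathbb P}$-probability is at most
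$$\frac{e^{-V_0-\lambda|x|}\phi(\pm\lambda)}{H(x)}\le8e^{-2\lambda|x|}.$$

*Part (d).* With probability at least $1/2$ we have $|Z|\le w$. In that case (6) gives $V(x+Z)\ge V_0e^{-1-|x|/w}\ge y$, where $y=e^{-\lambda|x|}\le1$. Therefore
$$U(x)\ge1-H(x)\ge\tfrac12(1-e^{-y})\ge y/4.\qquad∎$$

## B Deferred Proofs for the Classic Lower Bound

*Proof of Lemma 3.* Generate in advance $T$ independent uniform arms, to be used as long as the algorithm plays uniformly. A given arm appears at least $n$ times among them with probability at most $(eT/(kn))^n\le2^{-n}$. So (i) fails on mass at most $k2^{-n}$.

Also generate in advance a list of rewards for each rank. Let $Y_r$ be the largest absolute centered partial sum of the first $n$ rewards of rank $r$, divided by $\sqrt n$. The $Y_r$ are independent, and $\mathbb P[Y_r>z]\le2e^{-2z^2}\le e^{-z^2}$. Whenever (i) holds, $|Z_r|\le Y_r$. By (4), the atypical pairs have mass at most
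$$k2^{-n}+ke^{-\ell z^2}+8\ell e^{-2z^2}\le k2^{-10k}+ke^{-64000K}+4000z^2e^{-2z^2}.$$
Since $z^2\ge16$, this is less than $1/100$. ∎

*Proof of Lemma 4.* The prior and the algorithm's selection probabilities cancel in the ratio, leaving only the rewards of the two exchanged arms. Let
$$b=\ln\frac{\nu_{r'}}{1-\nu_{r'}}-\ln\frac{\nu_r}{1-\nu_r},$$
and let $\mathrm{kl}$ denote Bernoulli relative entropy. The log-ratio equals
$$b\sqrt n\,(Z_r-Z_{r'})-n_r\,\mathrm{kl}(\nu_r,\nu_{r'})-n_{r'}\,\mathrm{kl}(\nu_{r'},\nu_r).$$
The two divergences are nonnegative and sum to $b(\nu_{r'}-\nu_r)=by/\sqrt n$. Since $n_r,n_{r'}\le n$, the log-ratio is at least $b\sqrt n\,(Z_r-Z_{r'}-y)$. The derivative of the log-odds lies in $[4,6]$ on $[1/4,3/4]$, so $b\sqrt n=\kappa y$ for some $\kappa\in[4,6]$. ∎

## C Deferred Proof for the Contextual Setting

*Proof of Theorem 5.* Let $N=\lceil6T\eta^2/k\rceil$. Then $N\le T$ and $N\le7M\eta^{2-p}$. Take $\mathcal X=[N]\times[k]$, and let $C$ consist of the functions
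$$f_u(b,i)=\tfrac14+(i+u_b)\eta,\qquad u\in\{0,1\}^N.$$
All their values lie in $[1/4,3/4]$.

*The KWIK bound.* If $\epsilon\ge\eta$, the learner predicts $1/4+i\eta$ and never abstains. Otherwise, for each $b$, it abstains on the first $\lceil\epsilon^{-2}\ln(2N/\delta')\rceil$ examples with first coordinate $b$. It estimates $u_b\eta$ by averaging their labels after subtracting the known terms $1/4+i\eta$. By the Azuma–Hoeffding inequality, all these estimates are $\epsilon$-accurate with probability at least $1-\delta'$. The claimed bound follows from $N\epsilon^{-2}\le7M\epsilon^{-p}$.

*The regret.* Form $N$ blocks of $\lfloor T/N\rfloor$ rounds, which together cover at least $T/2$ rounds. In block $b$, arm $i$ has context $(b,i)$. Rewards are Bernoulli. Let $\mathbb P_0$ be the law of the run when every arm has $u=0$. Let $\mathbb P_{b,i}$ be the law when only coordinate $b$ of arm $i$'s vector is changed to 1. Under $\mathbb P_{b,i}$, arms $i$ and $i+1$ are tied in block $b$.

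For $i<k$, let $E_{b,i}$ be the event that block $b$ has a non-uniform round and that the first such round has $\pi_i\ne\pi_{i+1}$. Fairness gives $\mathbb P_{b,i}[E_{b,i}]\le\delta$.

Let $\Lambda$ be the likelihood ratio $d\mathbb P_0/d\mathbb P_{b,i}$, stopped just before the first non-uniform round of block $b$, or at the end of the block if there is none. Earlier blocks do not affect it. Each uniform round of block $b$ multiplies its conditional second moment under $\mathbb P_{b,i}$ by at most $1+6\eta^2/k$. Hence $\mathbb E_{b,i}\Lambda^2\le e$, and Cauchy–Schwarz gives $\mathbb P_0[E_{b,i}]\le\sqrt{e\delta}$.

Under $\mathbb P_0$, each block is therefore played uniformly throughout with probability at least $1-k\sqrt{e\delta}\ge1/2$. A uniform round has expected regret $(k-1)\eta/2\ge k\eta/4$, so the total regret is at least $k\eta T/16$. ∎
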